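# The Best Constant in a Limit-Cycle Theorem for Block-Iterative List-Mode Reconstruction With Gamma Priors

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Byrne's algorithm for list-mode emission tomography with gamma priors converges from every positive starting image. We ask how far this extends to its block-iterative version, for which one expects at best a limit cycle. Suppose that, along one run, voxel $j$ varies by at most a factor $1+\eta_j$ and the prior supplies at least a fraction $\epsilon_j$ of its value. If $\epsilon_j>\eta_j^2/8$ for each $j$, then all runs converge geometrically to one limit cycle, whatever the system matrix and the numbers of voxels, events and blocks. The constant $1/8$ cannot be lowered. For each $c<1/8$ we construct a problem with six voxels, six events and two blocks whose only limit cycle satisfies $\epsilon_j>c\eta_j^2$, yet almost no run approaches it. For the ordered-subset form, with $N$ events assigned to blocks at random and with the numbers of voxels and blocks fixed, a prior worth a constant times $\log N$ counts per voxel meets the condition with high probability.**

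*Index Terms*—**Block-iterative algorithm, emission tomography, gamma prior, limit cycle, list-mode data.**

## I. Introduction

In [4], Byrne derives an iterative algorithm that contains the *expectation maximization maximum likelihood* (EMML) method, the gamma-prior method of Lange *et al.* [12] and the list-mode algorithm of Parra and Barrett [13]. He proves that it converges, with no restriction on the numbers of events and voxels.

He also proposes a block-iterative version, Algorithm 8.1 of [4], in which each step reads one of $T$ portions of the list. Different blocks favor different images, so the iterates cannot be expected to have a limit. One hopes instead that they settle into a *limit cycle* of $T$ images. Byrne observes that this had not been proved for the methods based on cross-entropy.

In this paper, we ask how strong the prior must be for the convergence theorem of [4] to survive the passage to blocks. We compare two numbers at each voxel. The *swing* $\eta_j$ is the relative amount by which the voxel varies along a run. The *prior share* $\epsilon_j$ is the least fraction of its value that comes from the prior.

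We show that a single run with $\epsilon_j>\eta_j^2/8$ for all $j$ forces every run to approach the same limit cycle. For instance, a swing of ten percent is covered by a prior share of $0.13$ percent. We then show by example that the statement is false with any constant smaller than $1/8$. In the example the limit cycle is unique and its swing is as small as we please. Nevertheless, almost every run strays from it infinitely often, by an amount that does not shrink with the swing.

Section II reviews earlier work, and Section III describes the algorithms. The convergence theorem is stated in Section IV. Section V gives cases in which its hypothesis can be verified in advance. The example is presented in Section VI. The proofs are in the Appendix.

## II. A Brief History of Convergence Results for Block-Iterative Methods

For least squares methods a sweep through the blocks is an affine map, and limit cycles are well understood. They were established by Tanabe [16] for the method of Kaczmarz, and by Eggermont *et al.* [6] for block methods.

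The ordered-subset method of Hudson and Larkin [9] converges when the data are consistent and the blocks are balanced. Byrne's rescaled method [3] removes the need for balance, but still assumes consistency. Haltmeier *et al.* [7] study ordered subsets in a continuous setting, and treat noisy data by skipping steps and stopping early. Blocks of list-mode events are used by Reader *et al.* [14].

For inconsistent data, convergence has been obtained by changing the algorithm. One may let the step sizes tend to zero [1], [2], [8], or carry information about the other blocks from step to step [10], [11]. Here the algorithm is left unchanged. We know of no earlier published theorem giving a globally attracting limit cycle for it on inconsistent data, nor of a lower bound on the prior that such a theorem requires.

Our convergence proof starts from the convexity argument behind the *double inequality* of [4], which goes back to Csiszár and Tusnády [5]. That argument compares a run with a fixed minimizer. If the minimizer is simply replaced by a moving image, a factor $1+\eta_j$ is lost at each step, and the prior share must be of order $\eta_j$. The new ingredient is Lemma A.1, which reduces the loss to $\eta_j^2/8$. The analysis of the example uses two standard tools of dynamics, averaging and invariant cones; for the stable manifold theory behind the latter, see [15].

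## III. Overview of the Algorithms

We follow the notation of [4]. For $a,b>0$, let $\mathrm{KL}(a,b)=a\log(a/b)+b-a$, extended to vectors by summation. The vector $y$ has $N$ positive entries, with sum $y_+$. In list-mode each $y_n$ is one.

The $N$ by $J$ matrix $P$ is nonnegative, has no zero row or column, and has column sums $s_j$. Let $d_j=s_j+\beta_j$ and $a_j=\beta_j\gamma_j$. We assume throughout that $\beta_j>0$ and $\gamma_j>0$. The function

$$G(x)=\mathrm{KL}(y,Px)+\sum_{j=1}^J\beta_j\mathrm{KL}(\gamma_j,x_j)$$

is minimized in [4] by iterating the following map.

**The Full Algorithm:**

$$d_jF(x)_j=x_j\sum_{n=1}^N P_{nj}\frac{y_n}{(Px)_n}+a_j. \tag{3.1}$$

Thus the prior acts as $a_j$ additional counts known to come from voxel $j$.

Now let $B_1,\ldots,B_T$ be blocks of row indexes, and let step $k$ use block $t=k\,(\mathrm{mod}\,T)+1$.

**The Block-Iterative Algorithm:** $x^{k+1}=F_t(x^k)$, where

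$$d_jF_t(x)_j=x_j\Big(\lambda_{jt}+\tau_t\sum_{n\in B_t}P_{nj}\frac{y_n}{(Px)_n}\Big)+a_j \tag{3.2}$$

with $\lambda_{jt}\ge0$ and $\tau_t>0$.

Two choices of the coefficients concern us. Let $s_{jt}=\sum_{n\in B_t}P_{nj}$ and $m_t=\max_j s_{jt}/s_j$.

- The *rescaled form* has $\tau_t=1/m_t$ and $\lambda_{jt}=s_j-s_{jt}/m_t$. This is Algorithm 8.1 of [4].
- The *ordered-subset form* has $\tau_t=T$ and $\lambda_{jt}=0$. This is the usual list-mode subset update with the prior counts added.

The two forms agree when $s_{jt}=s_j/T$ for all $j$ and $t$.

## IV. The Convergence Theorem

A *run* is a sequence generated by (3.2) from a positive vector. A *limit cycle* is a run with $z^{k+T}=z^k$ for all $k$.

For a bounded run $\{z^k\}$, let $\overline z_j$ and $\underline z_j$ be the supremum and infimum of $z_j^k$ over $k\ge1$. Note that $d_j\underline z_j\ge a_j$. The swing and the prior share of voxel $j$ are

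$$\eta_j=\frac{\overline z_j}{\underline z_j}-1,\qquad \epsilon_j=\frac{a_j}{d_j\overline z_j}. \tag{4.1}$$

*Theorem 4.1:* Suppose that some bounded run of (3.2) satisfies

$$\epsilon_j>\eta_j^2/8\qquad\text{for each } j. \tag{4.2}$$

Then there is exactly one limit cycle $\{\hat z^k\}$, and every run satisfies $x_j^k/\hat z_j^k=1+O(q^{k/2})$, where

$$q=\max_j\frac{1-\epsilon_j}{1-\eta_j^2/8}<1. \tag{4.3}$$

No consistency, balance or rank condition is assumed. The hypothesis is imposed voxel by voxel, so a large swing at one voxel does not raise the requirement at the others. A run remains a run when finitely many sweeps are deleted, so (4.2) need only hold for a tail. In particular, it may be checked on a limit cycle.

The following remark, which is not used in the proofs, suggests where the constant comes from. Apart from the prior, a step acts on small relative perturbations much as an orthogonal projection does, in an inner product weighted by the current image. In a fixed inner product, whose weights differ from these by factors between $1$ and $1+\eta$, the projection is oblique. Its norm is then bounded by the Kantorovich constant

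$$\frac{2+\eta}{2\sqrt{1+\eta}}=1+\frac{\eta^2}{8}+O(\eta^3).$$

The prior shrinks the perturbation by the factor $1-\epsilon$. Theorem 4.1 says that the same balance controls perturbations of every size.

## V. Some Particular Cases of the Theorem

### A. A Single Block

When $T=1$ and the block is the whole list, both forms reduce to (3.1). The constant run at the minimizer of $G$ has zero swing, so (4.2) holds for every positive prior. We recover the case $\beta_j\gamma_j>0$ of the theorem in [4].

### B. Blocks That Resemble the Whole List

In the ordered-subset form, every step lands in the box

$$\mathcal B=\{x\mid a_j\le d_jx_j\le a_j+Ty_+\ \text{ for all } j\}.$$

We measure the disagreement between a block step and a full step by

$$\Delta=\max_t\,\max_{x\in\mathcal B}\ \sum_{j=1}^Jd_j\,\mathrm{KL}\big(F(x)_j,F_t(x)_j\big).$$

*Corollary 5.1:* If $a_j\ge3T^2\Delta$ for each $j$, then all runs of the ordered-subset form converge geometrically to one limit cycle.

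### C. Blocks Chosen at Random

*Corollary 5.2:* There is an absolute constant $C$ with the following property. Fix any list of $N\ge2$ events, with $y_n=1$, and any matrix $P$ as in Section III. Assign the events independently and uniformly to $T\le N$ blocks. If $0<\delta\le1/2$ and

$$a_j\ge CT^3J^2\log(N/\delta)\qquad\text{for each } j,$$

then, with probability at least $1-\delta$, all runs of the ordered-subset form converge geometrically to one limit cycle.

For fixed $J$, $T$ and $\delta$, the required prior is far smaller than the counting fluctuations, which are of order $\sqrt N$. This is so however ill-conditioned $P$ may be. We have not tried to optimize the powers of $J$ and $T$.

## VI. An Example With Six Voxels

We now show that Theorem 4.1 fails with any smaller constant.

*Theorem 6.1:* Let $0<c<1/8$, and consider either the rescaled or the ordered-subset form. There is $r_0>0$ such that, for each $\eta_0>0$ and each even integer $Q\ge2$, there is a list-mode problem with $N=J=6$, $T=2$, $d_j=1$, and all $P_{nj}$, $\beta_j$, $\gamma_j$ positive, for which the following hold.

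1) There is exactly one limit cycle $\{z^k\}$. It satisfies $0<\eta_j<\eta_0$ and $\epsilon_j>c\eta_j^2$ for each $j$.

2) For Lebesgue almost every positive $x^0$, the subsequence $x^0,x^Q,x^{2Q},\ldots$ does not converge, and

$$\limsup_{k\to\infty}\,\max_j\,\big|x_j^k/z_j^k-1\big|\ge r_0. \tag{6.1}$$

By taking $Q$ to be a factorial, we also exclude convergence to cycles of any length up to a prescribed bound.

The problem is defined as follows. Choose $0<\omega\le1/4$ so small that

$$\alpha=\tfrac12-3\omega^2>4c.$$

Let $\nu=2$ for the rescaled form and $\nu=0$ for the ordered-subset form. Let $\kappa>0$ be a small parameter, and put $m=\frac12+\nu\kappa$. With $Z$ the $3$ by $3$ cyclic shift and $\mathbf 1$ the vector of ones, define

$$M=-\frac12I+\frac{2\nu+1}{6}\mathbf 1\mathbf 1^T+\frac{\omega}{\sqrt3}(Z-Z^T),$$

$$D=2I+M,\qquad E=(1-9\kappa)I+3\kappa\,\mathbf 1\mathbf 1^T.$$

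The voxels are the pairs $j=(g,\sigma)$, with $g\in\{1,2,3\}$ and $\sigma=\pm1$. Each block has three events, $n=1,2,3$, with rows

$$P_{n,(g,\sigma)}=\frac m2\,(E_{ng}\pm\sigma\kappa D_{ng}). \tag{6.2}$$

The upper sign gives the first block and the lower sign the second. Finally, let

$$\beta_j=1-m,\qquad \gamma_j=\frac{\alpha\kappa^2}{2m(1-m)}. \tag{6.3}$$

Each event is almost certain to have come from one particular pair of voxels. The first block slightly favors one member of each pair and the second block favors the other, which produces a swing of about $2\kappa$. The weak coupling between the pairs amplifies a pattern of contrasts at a rate near $\kappa^2/2$ per step, just above the rate $\alpha\kappa^2$ at which the prior damps it. The skew part of $M$ rotates the pattern among the three pairs and keeps it from coming to rest.

## VII. Closing Remarks

With positive gamma priors, the convergence theorem of [4] extends to the block-iterative algorithm, with a limit cycle in place of a limit, under condition (4.2). The constant $1/8$ is the smallest that serves for all problems, and it is already needed for six voxels and two blocks.

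Condition (4.2) is sufficient, and we do not claim that it is necessary for a given problem. Our examples approach it as the swing tends to zero. We have not determined the least sufficient prior share for a fixed positive swing.

## Appendix: Proofs of the Theorems

Replacing $x_j$, $P_{nj}$ and $\lambda_{jt}$ by $d_jx_j$, $P_{nj}/d_j$ and $\lambda_{jt}/d_j$, we may assume that $d_j=1$ in (3.1) and (3.2).

### A. Proof of Theorem 4.1

Let $\psi(\rho)=\mathrm{KL}(1,\rho)=\rho-1-\log\rho$. This function is convex and has its minimum value, zero, at $\rho=1$.

*Lemma A.1:* Let $0\le\eta_j<\sqrt8$, $\theta_j=1-\eta_j^2/8$, and $|w_j-1|\le\kappa_j=\eta_j/(2+\eta_j)$. Let $p$ be a probability vector, and let $u_j>-1$ satisfy $\sum_jp_ju_j=0$. Then, for every $c>0$,

$$\sum_j\frac{p_j}{w_j}\,\psi(1+\theta_ju_j)\le\sum_j\frac{p_j}{w_j}\,\psi\big(c(1+u_j)\big). \tag{A.1}$$

*Proof:* We have $\kappa_j<0.6$, so $0.4<w_j<1.6$. The right side of (A.1) is least when

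$$c=\frac{\sum_jp_j/w_j}{\sum_jp_j(1+u_j)/w_j}\le4.$$

We may therefore assume that $c\le4$.

Fix $j$, drop it from the notation, and put

$$\Phi=\psi(1+u)-\psi(1+\theta u)=\int_\theta^1\frac{tu^2}{1+tu}\,dt.$$

Then

$$\psi(c(1+u))-\psi(1+\theta u)=\Phi+\psi(c)+(c-1)u.$$

We shall find $\mu$, depending only on $c$, such that

$$\Phi+\psi(c)+(c-1-\mu)u\ge\kappa|\mu||u|. \tag{A.2}$$

This gives $\psi(c(1+u))-\psi(1+\theta u)\ge\mu wu$. Multiplying by $p/w$ and summing over $j$ then proves (A.1).

We first bound $\Phi$ from below. Let $b=\kappa(1+\kappa)<1$ and $\theta_0=\sqrt{1-b^2}$. Since $\eta=2\kappa/(1-\kappa)$, the inequality $\theta\le\theta_0$ follows, on squaring, from

$$4(1-\kappa)^2(2-\kappa^2)\ge1,$$

which holds for $\kappa\le0.6$. So we may restrict the integral to $[\theta_0,1]$, where $\int t\,dt=b^2/2$.

If $u\ge0$, this gives $\Phi\ge b^2u^2/(2(1+u))$.

If $u<0$, we apply Jensen's inequality to $1/(1+tu)$, with density proportional to $t$ on $[\theta_0,1]$. The mean of $t$ is at least $(1+\theta_0)/2\ge1-b^2/2$, so

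$$\Phi\ge\frac{b^2u^2}{2(1+u+b^2|u|/2)}.$$

By the inequality of arithmetic and geometric means, for every $v\ge0$,

$$\Phi+\frac{v^2}{2}(1+u)\ge
\begin{cases}bvu,&u\ge0,\\[2pt] (bv-b^2v^2/4)\,|u|,&u<0.\end{cases} \tag{A.3}$$

*Case 1: $1\le c\le4$.* Take $\mu=v=\log c$. Then $c-1-\mu=\psi(c)\ge v^2/2$, so the left side of (A.2) is at least $(bv-b^2v^2/4)|u|$. Also

$$b^2v/4\le\kappa^2(1.6)^2(\log4)/4\le\kappa^2=b-\kappa.$$

Hence (A.2) holds.

*Case 2: $c<1$.* Take $v=1-c$ and $\mu=-v-v^2/2$. Since $\psi(c)\ge v^2/2+v^3/3$, it suffices to show that

$$\Phi+\frac{v^2}2(1+u)+\frac{v^3}3-\kappa\Big(v+\frac{v^2}2\Big)|u|\ge0. \tag{A.4}$$

If $u<0$, we use (A.3) together with $|u|<1$ and $b^2/4\le\kappa/2$. The left side of (A.4) is then at least

$$v|u|\,(\kappa^2-\kappa v+v^2/3)\ge0.$$

If $u\ge0$, the left side of (A.4) is at least

$$\Phi+\frac{(1-\kappa)v^2}{2}(1+u)-\kappa vu\ge\big(b\sqrt{1-\kappa}-\kappa\big)vu,$$

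by (A.3) with $v\sqrt{1-\kappa}$ in place of $v$. This is nonnegative because $(1+\kappa)^2(1-\kappa)=1+\kappa(1-\kappa-\kappa^2)\ge1$. ■

Now let $\{z^k\}$ be the run in the theorem, and let $\{x^k\}$ be any run. Since $\epsilon_j\le1$, we have $\eta_j<\sqrt8$. Put $\theta_j=1-\eta_j^2/8$, $\pi_j=(\overline z_j+\underline z_j)/2$, and

$$L_k=\sum_j\theta_j\pi_j\,\psi(x_j^k/z_j^k).$$

We claim that

$$L_{k+1}\le qL_k. \tag{A.5}$$

Write $z,x$ for the vectors before the step and $z',x'$ for those after it. Let $\rho_j=x_j/z_j$ and $\rho_j'=x_j'/z_j'$. For $n\in B_t$, let

$$p_{nj}=\frac{P_{nj}z_j}{(Pz)_n},\qquad c_n=\sum_jp_{nj}\rho_j,\qquad u_{nj}=\frac{\rho_j}{c_n}-1,\qquad r_{nj}=\tau_ty_np_{nj}.$$

From (3.2),

$$z_j'-a_j=\lambda_{jt}z_j+\sum_nr_{nj},\qquad
z_j'(\rho_j'-1)=\lambda_{jt}z_j(\rho_j-1)+\sum_nr_{nj}u_{nj}.$$

Moreover, $z_j'-a_j\le(1-\epsilon_j)z_j'\le\theta_jz_j'$. Hence $\rho_j'$ is a convex combination of $1+\theta_j(\rho_j-1)$, the numbers $1+\theta_ju_{nj}$, and $1$. The weights are $\lambda_{jt}z_j/(\theta_jz_j')$, the numbers $r_{nj}/(\theta_jz_j')$, and whatever remains. By convexity,

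$$\theta_jz_j'\,\psi(\rho_j')\le\lambda_{jt}z_j\,\psi(\rho_j)+\sum_nr_{nj}\,\psi(1+\theta_ju_{nj}).$$

Divide by $w_j=z_j'/\pi_j$ and sum over $j$. We have $|w_j-1|\le\eta_j/(2+\eta_j)$ and $\sum_jp_{nj}u_{nj}=0$. So Lemma A.1 applies for each $n$, with $c=c_n$, and gives

$$L_{k+1}\le\sum_j\frac{z_j'-a_j}{w_j}\,\psi(\rho_j)\le\sum_j(1-\epsilon_j)\pi_j\,\psi(\rho_j)\le qL_k.$$

This is (A.5).

It follows that $\log(x_j^k/z_j^k)=O(q^{k/2})$. Applying this to the run $x^k=z^{k+T}$, we see that each sequence $\{\log z_j^{t+iT}\}_i$ is Cauchy, with the same geometric rate. By continuity, the limits form a limit cycle. Every run approaches $\{z^k\}$, and hence this cycle, at the stated rate. A second limit cycle would itself be a run, so it must coincide with the first. ■

### B. Proofs of the Corollaries

For Corollary 5.1, Brouwer's theorem on $\mathcal B$ provides a limit cycle $\{z^k\}$. For positive $x$ and $x'$, concavity of the logarithm gives the usual majorization inequality (compare Facts 1 and 2 of [4]):

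$$G(x')-G(x)\le\sum_j\Big(x_j'-x_j-F(x)_j\log\frac{x_j'}{x_j}\Big)=\mathrm{KL}(F(x),x')-\mathrm{KL}(F(x),x).$$

Summing around the cycle, we obtain

$$\sum_{k=0}^{T-1}\mathrm{KL}(F(z^k),z^k)\le\sum_{k=0}^{T-1}\mathrm{KL}(F(z^k),z^{k+1})\le T\Delta.$$

Now use $(\sqrt a-\sqrt b)^2\le\mathrm{KL}(a,b)$ and the Cauchy–Schwarz inequality. They show that the total variation of $(z_j^k)^{1/2}$ around the cycle is at most $2T\sqrt\Delta$. Therefore

$$\sqrt{\overline z_j}-\sqrt{\underline z_j}\le T\sqrt\Delta\le\sqrt{a_j/3}.$$

Since $\underline z_j\ge a_j$, the ratio $R=(\overline z_j/\underline z_j)^{1/2}$ is less than $1.6$. Consequently,

$$\overline z_j\eta_j^2=R^2(R+1)^2\Big(\sqrt{\overline z_j}-\sqrt{\underline z_j}\Big)^2<6a_j,$$

and (4.2) holds. ■

For Corollary 5.2, let $H=J\log(N/\delta)$ and $p_{nj}(x)=P_{nj}x_j/(Px)_n$. For fixed $x$,

$$F_t(x)_j-F(x)_j=\sum_n\big(T\,\mathbf 1_{\{n\in B_t\}}-1\big)p_{nj}(x).$$

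The terms are independent, centered and bounded by $T$, and their total variance is at most $TF(x)_j$.

We may assume that $a_j\ge1$. On $\mathcal B$, each $\log x_j$ then ranges over an interval of length at most $\log(1+N^2)\le N$. So a grid of mesh $1/N$ in these variables has at most $(N^2+1)^J$ points. Moving to a nearest grid point changes each $p_{nj}$ by at most $4/N$, and hence changes $F(x)_j$ and $F_t(x)_j$ by at most $4T$.

Apply Bernstein's inequality, with a union bound over $j$, $t$ and the grid. With probability at least $1-\delta$, we obtain

$$|F_t(x)_j-F(x)_j|\le C_1\Big(\sqrt{THF(x)_j}+TH\Big)$$

for all $j$, $t$ and $x\in\mathcal B$, where $C_1$ is absolute.

Since $F(x)_j\ge a_j\ge CTH$, for large $C$ the right side is at most $2C_1\sqrt{THF(x)_j}\le F(x)_j/2$. From $\mathrm{KL}(a,b)\le(a-b)^2/b$ we get $\Delta\le8C_1^2JTH$. For large $C$, Corollary 5.1 now applies. ■

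### C. Proof of Theorem 6.1

Products, quotients and powers of vectors are taken entrywise, and a scalar added to a vector is added to each entry. The Euclidean norm is written $|\cdot|$.

The matrix $M$ is circulant, hence normal. Its eigenvalues are $\nu$ on $\mathbf 1$ and $-\frac12\pm i\omega$ on $\mathbf 1^\perp$. Thus $|M_{ng}|\le2$ and $|D_{ng}|\le4$, and the entries (6.2) are positive for small $\kappa$. We shall also need the circulant matrix

$$A=-2M^T(I+M).$$

The eigenvalues of $A-\alpha I$ are

$$-2\nu(1+\nu)-\alpha\ \text{ on }\mathbf 1,\qquad \omega^2\pm2i\omega\ \text{ on }\mathbf 1^\perp. \tag{A.6}$$

From (6.2), $s_{jt}=\frac m2(1\pm\sigma\kappa(2+\nu))$, so $s_j=m$ and $d_j=1$. In both forms of the algorithm we find $\tau_t=1/m$ and $\lambda_{jt}=\nu\kappa(1\mp\sigma)$.

Write

$$\xi_{(g,\sigma)}=2m\,x_{(g,\sigma)}=v_g(1+\sigma h_g),$$

and define

$$R=\frac1{Ev+\kappa D(vh)},\qquad f=E^TR+\nu\kappa,\qquad \zeta=\frac{\kappa(D^TR-\nu)}{f}.$$

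The first block multiplies $\xi_{(g,\sigma)}$ by $f_g(1+\sigma\zeta_g)$ and adds $\alpha\kappa^2$. That is,

$$v'=vf(1+\zeta h)+\alpha\kappa^2,\qquad h'=\frac{h+\zeta}{1+\zeta h+\alpha\kappa^2/(vf)}. \tag{A.7}$$

The reflection $\Pi(v,h)=(v,-h)$ exchanges the two blocks. With $S(v,h)=(v',-h')$, a run is therefore given by $\xi^k=\Pi^kS^k\xi^0$. It suffices to study the single map $S$.

Let $a\oplus b=(a+b)/(1+ab)$, which is commutative and associative. Put $\kappa_1=\kappa-\nu(2+\nu)\kappa^2/2$, and introduce coordinates $(V,\chi)$ by

$$\chi=h\oplus\kappa_1,\qquad v=1+\kappa(\nu+M\chi+V).$$

In the expansions below, $O(\kappa^i)$ denotes $\kappa^i$ times a function of $(V,\chi,\kappa)$ that is analytic near $\mathbb R^3\times[-1,1]^3\times\{0\}$. The remainders are thus uniform for bounded $V$, and may be differentiated in $V$ and $\chi$.

*Fact 1:* The map $S(V,\chi)=(V^+,\chi^+)$ satisfies

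$$V^+=O(\kappa),\qquad -\chi^+=\chi+\kappa^2X(V,\chi)+O(\kappa^3), \tag{A.8}$$

where $X(V,\chi)=(1-\chi^2)(A\chi-M^TV)-\alpha\chi$.

*Proof:* The expressions in (A.7) are rational, and their denominators equal one at $\kappa=0$. Put $W=V+2(I+M)\chi$. Using $h=\chi+O(\kappa)$, $E=E^T=I+O(\kappa)$, $E\mathbf 1=\mathbf 1$ and $D^T\mathbf 1=(2+\nu)\mathbf 1$, we obtain in turn

$$R=1-\kappa(\nu+W)+O(\kappa^2),\qquad f=1-\kappa W+O(\kappa^2),$$

$$\zeta=2\kappa_1-\kappa^2M^TW+O(\kappa^3).$$

Then (A.7) gives

$$v'=1+\kappa(\nu-M\chi)+O(\kappa^2),\qquad h'=(h\oplus\zeta)-\alpha\kappa^2\chi+O(\kappa^3).$$

Now $-\chi^+=h'\oplus(-\kappa_1)$ and $h=\chi\oplus(-\kappa_1)$, while

$$\zeta\oplus(-\kappa_1)\oplus(-\kappa_1)=-\kappa^2M^TW+O(\kappa^3).$$

Hence

$$-\chi^+=\chi-\kappa^2(1-\chi^2)M^TW-\alpha\kappa^2\chi+O(\kappa^3).$$

Since $M^TW=M^TV-A\chi$, this is the second formula in (A.8). The first follows from the expansion of $v'$. ■

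*Fact 2:* For small $\kappa$, all positive periodic points of $S$ have $|V|\le C_0$, with $C_0$ independent of $\kappa$ and of the period.

*Proof:* Summing (3.2) over the voxels gives

$$\sum_gv_g'\le4\kappa\sum_gv_g+3+3\alpha\kappa^2.$$

So $\sum_gv_g\le4$ on a periodic orbit. Keeping only the event $n=g$ in (3.2), we then find

$$v_g'\ge\frac{(1-10\kappa)v_g}{v_g+28\kappa}\ge\min\{2v_g,\tfrac12\}.$$

So $v\in[\frac12,4]^3$ on a periodic orbit.

On the compact set $[\frac12,4]^3\times[-1,1]^3$, the map (A.7) is smooth in $\kappa$ and gives $v'=1$ at $\kappa=0$. Thus $|v'-1|$ is at most a constant times $\kappa$, which bounds $V$ at the next point of the orbit. ■

*Fact 3:* The only zero of $X(0,\chi)$ in $[-1,1]^3$ is $\chi=0$.

*Proof:* Suppose that $\chi\ne0$ is a zero. No entry can be $\pm1$, so

$$(A-\alpha I)\chi=\frac{\alpha\chi^3}{1-\chi^2}. \tag{A.9}$$

Let $\bar\chi=\max_g|\chi_g|$. Taking the inner product with $\chi$ and using (A.6), we get

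$$\frac{\alpha\bar\chi^4}{1-\bar\chi^2}\le\omega^2|\chi|^2\le3\omega^2\bar\chi^2.$$

Hence $\alpha\chi_g^2/(1-\chi_g^2)\le3\omega^2$ for each $g$, and the right side of (A.9) has norm at most $3\omega^2|\chi|$. By (A.6) and normality, the left side has norm at least $\min\{2\omega,\alpha\}|\chi|$. Since $\omega\le1/4$, this is a contradiction. ■

We can now prove the first assertion of the theorem. The function $X$ is odd and $Q$ is even. So, by Fact 1, $S^Q$ maps $(V,\chi)$ to

$$\Big(O(\kappa),\ \chi+\kappa^2\big[X(V,\chi)+(Q-1)X(0,\chi)\big]+O(\kappa^3)\Big).$$

Its fixed points are the solutions of an analytic system

$$V+O(\kappa)=0,\qquad X(V,\chi)+(Q-1)X(0,\chi)+O(\kappa)=0.$$

At $\kappa=0$, Fact 3 shows that the origin is the only solution. It is nondegenerate, because $A-\alpha I$ is invertible. By Fact 2, compactness and the implicit function theorem, $S^Q$ has exactly one positive fixed point for small $\kappa$. Since $S$ permutes the fixed points of $S^Q$, this point is fixed by $S$. It gives the only limit cycle.

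At this point, (A.8) yields $\chi=O(\kappa^2)$. So $h=-\kappa+O(\kappa^2)$ and $v=1+O(\kappa)$. The cycle alternates between $v_g(1+\sigma h_g)$ and $v_g(1-\sigma h_g)$, and therefore

$$\eta_j=2\kappa+O(\kappa^2),\qquad\epsilon_j=\alpha\kappa^2+O(\kappa^3).$$

As $\alpha>4c$, assertion 1) holds for small $\kappa$.

*Fact 4:* There is $0<r<1$, depending only on $\omega$ and $\nu$, such that the following holds for small $\kappa$. The set $\Sigma$ of points whose forward orbits under $S$ remain in $\mathcal N=\{|V|\le r,\ |\chi|\le r\}$ has Hausdorff dimension at most four.

*Proof:* For two points of $\mathcal N$, let $\delta_V$ be the difference of their $V$ coordinates. Split the difference of their $\chi$ coordinates as $\delta_\parallel+\delta_\perp$, along $\mathbf 1$ and $\mathbf 1^\perp$. Suppose that

$$|\delta_V|\le r|\delta_\perp|,\qquad|\delta_\parallel|\le|\delta_\perp|. \tag{A.10}$$

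On $\mathcal N$, the derivative of $X$ in $V$ is bounded, and its derivative in $\chi$ differs from $A-\alpha I$ by at most a constant times $r$. By Fact 1, the differences after one step satisfy $|\delta_V^+|\le C_2\kappa|\delta_\perp|$ and

$$-(\delta_\parallel^++\delta_\perp^+)=\big(I+\kappa^2(A-\alpha I)\big)(\delta_\parallel+\delta_\perp)+e,$$

where $|e|\le C_2\kappa^2(r+\kappa)|\delta_\perp|$ and $C_2$ does not depend on $r$ or $\kappa$.

Choose $r$, and then $\kappa$, so that $C_2(r+\kappa)\le\omega^2/4$ and $C_2\kappa\le r$. Then (A.6) gives

$$|\delta_\perp^+|\ge(1+\tfrac34\omega^2\kappa^2)|\delta_\perp|,\qquad|\delta_\parallel^+|\le(1+\tfrac14\omega^2\kappa^2)|\delta_\perp|.$$

So (A.10) persists, and $|\delta_\perp|$ grows geometrically, as long as both orbits stay in $\mathcal N$. Two distinct points of $\Sigma$ therefore cannot satisfy (A.10). It follows that, on $\Sigma$, the component of $\chi$ in $\mathbf 1^\perp$ is a Lipschitz function of the other four coordinates. ■

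Next we show that $\bigcup_kS^{-k}(\Sigma)$ is a null set. The derivative of the first block step with respect to $\log\xi$ is

$$\mathrm{diag}(\lambda_{j1}\xi_j)+2\sum_{n=1}^3\big(\mathrm{diag}(p_n)-p_np_n^T\big),$$

where $p_n$ is the positive probability vector with entries $P_{nj}\xi_j/(P\xi)_n$. The sum over $n$ is positive semidefinite, and its kernel consists of the constant vectors.

If $\nu=2$, then some $\lambda_{j1}$ is positive and the whole matrix is positive definite. So $S$ is a local diffeomorphism of the positive orthant, and preimages of null sets are null.

If $\nu=0$, then $S$ is constant on rays and maps the orthant into the open simplex $\sum_j\xi_j=6+6\alpha\kappa^2$. On this five-dimensional simplex it is a local diffeomorphism. By Fact 4, the points of the simplex that eventually reach $\Sigma$ form a null subset of it, and the cone over that subset is null in $\mathbb R^6$.

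Finally, put $r_0=r/4$, and suppose that a run violates (6.1). For small $\kappa$, its orbit under $S$ eventually stays in the region $v\in[\frac12,4]^3$, $|\chi|\le r$. After one further step $V$ is bounded, as in the proof of Fact 2. After another, $|V|\le r$ by Fact 1. So the orbit reaches $\Sigma$, and $x^0$ lies in the null set just described.

If $\{x^{kQ}\}$ converges, its limit is positive, because $x_j^k\ge a_j$ for $k\ge1$. The limit is then the unique positive fixed point of $S^Q$. Such a run approaches the limit cycle and violates (6.1), so $x^0$ again lies in the null set. This proves assertion 2). ■
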